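# Limits of Path-Length Regret Bounds for Combinatorial Semi-Bandits with Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the $\tilde O(\sqrt{dV})$ path-length regret bound for combinatorial semi-bandits can be improved when the losses are fixed in advance. Here $d$ is the dimension, $V$ bounds the $\ell_1$ path-length of the losses, and each action has at most $m$ items. We first show that, for every $\varepsilon>0$ and all large $d$, there is an action set, with $m$ depending only on $\varepsilon$, on which every algorithm suffers regret $\Omega_\varepsilon(d^{1/2-\varepsilon}\sqrt V)$ whenever $d^2\le V\le T$. The previously available lower bound was $\Omega(\sqrt{mV})$. We then show that $\varepsilon$ cannot be removed for constant $m$. For every fixed $m$, an algorithm that knows $V$ has regret $\tilde O(d^{1/2-1/(2m+2)}\sqrt V+d^{m+4})$. In the worst case over action sets, the leading term can therefore be improved by a power of $d$ exactly when $m$ stays bounded.

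## 1 Introduction

We study *combinatorial semi-bandits*. In each of $T$ rounds, a player selects a set of at most $m$ out of $d$ items from a given family, observes the losses of the selected items, and pays their sum. The minimax regret is of order $\sqrt{dmT}$ [1]. Smaller regret is possible if the loss vectors $\ell_t$ move slowly, as measured by the *path-length* $V_1=\sum_t\|\ell_{t+1}-\ell_t\|_1$. Building on Wei and Luo [16], Ito [10] gave a parameter-free hybrid algorithm whose guarantees include

$$R_T=O\left(\sqrt{dV_1\log T}+d\log T+d^2\right). \tag{1}$$

The factor $\sqrt d$ in (1) looks wasteful, since $V_1$ already sums over all $d$ items. Indeed, running a worst-case instance for $V_1/d$ rounds gives a lower bound of only $\Omega(\sqrt{mV_1})$.

For multi-armed bandits ($m=1$), Bubeck et al. [4] found that the answer depends on the adversary. An *adaptive* adversary forces regret $\Omega(\sqrt{dV_1})$ by redrawing only the loss that the player has just seen. An *oblivious* adversary does not know which loss to redraw. Against it, they improved on (1) for large $V_1$ and conjectured that $\tilde O(\sqrt{V_1})$ is achievable. One might similarly expect a bound of $\tilde O(\mathrm{poly}(m)\sqrt{V_1})$ for semi-bandits.

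### 1.1 Contributions of this work

We show that no such bound holds, and we determine when the exponent of $d$ in (1) can be lowered. Table 1 summarizes the results.

Our main result (Theorem 1) is a lower bound for oblivious adversaries. For each $L\ge2$ and all large $d$, we construct actions of size $(5^L-1)/4$ that force regret $\Omega(8^{-L}d^{1/2-1/(L+1)}\sqrt V)$ under any path-length budget $V\in[d^2,T]$. The leading term of (1) is thus optimal up to $d^{o(1)}\sqrt{\log T}$ as soon as $m\to\infty$, however slowly. The construction uses a hierarchy of noise variables, refreshed at different rates. All levels but the fastest cancel in the total loss of every action. The player cannot profit from them, but they mask the individual observations.

Our second result (Theorem 2) is a converse. For every fixed $m$ and every action set, the leading term of (1) can be improved by a factor $d^{1/(2m+2)}$, up to logarithms. This requires an oblivious adversary and a known budget $V$, and it comes with a larger additive term.

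Table 1: Regret bounds under $V_1\le V$. Additive terms are omitted, and $\tilde O$ hides logarithms of $d$ and $T$. Lower bounds are for a worst-case action set and $d^2\le V\le T$.

| Reference | Adversary | Action size | Bound |
|---|---|---|---|
| [16, 10] | adaptive | any $m$ | $\tilde O(\sqrt{dV})$ |
| [4] | adaptive | $m=1$ | $\Omega(\sqrt{dV})$ |
| [4] | oblivious | $m=1$ | $\tilde O(d^{1/3}V^{1/3}T^{1/6})$ |
| implied by [1] | oblivious | $m\le d/2$ | $\Omega(\sqrt{mV})$ |
| **Theorem 1** | oblivious | fixed $m\ge6$ | $\Omega(d^{1/2-1/\log_5(4m+1)}\sqrt V)$ |
| **Theorem 1** | oblivious | $m\to\infty$ | $\Omega(d^{1/2-o(1)}\sqrt V)$ |
| **Theorem 2** | oblivious, $V$ known | fixed $m$ | $\tilde O(d^{1/2-1/(2m+2)}\sqrt V)$ |

**Remark 1.** The optimal exponent falls short of $1/2$ by an amount between order $1/m$ and order $1/\log m$. We do not close this gap. The hard action sets are specially constructed, so Theorem 1 says nothing about classes such as matroids. The algorithm of Theorem 2 enumerates all actions, and we claim no gap-dependent stochastic guarantee for it.

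## 2 Problem settings

The player knows the horizon $T\ge2$ and an action set $\mathcal A\subseteq\{0,1\}^d$, where $d\ge 2$ and $\|a\|_1\le m$ for all $a\in\mathcal A$, with $1\le m\le d$. We identify actions with subsets of $[d]$. The adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^d$ before play begins. In round $t$ the player chooses $a_t\in\mathcal A$ and sees $\ell_{ti}$ for $i\in a_t$. We write

$$R_T(a^*)=\mathbf E\left[\sum_{t=1}^T\ell_t^\top(a_t-a^*)\right],\qquad R_T=\max_{a^*\in\mathcal A}R_T(a^*),\qquad V_1=\sum_{t=1}^{T-1}\|\ell_{t+1}-\ell_t\|_1 .$$

The minimax regret for a worst-case action set is

$$\mathfrak R(d,m,V,T)=\max_{\mathcal A}\ \inf_{\text{algorithms}}\ \sup_{\ell:\,V_1\le V}R_T .$$

## 3 Related work

The closest works are [16, 4, 10], discussed above. For multi-armed bandits, Bubeck et al. [4] also replaced the $\ell_1$ norm in the path-length by the $\ell_\infty$ norm. Zhang [17] obtained squared $\ell_\infty$ increments against oblivious adversaries. Both bounds retain the factor $\sqrt d$. A gap like the one studied here appears for tabular Markov decision processes, where Li et al. [12] prove $\tilde O(\sqrt{SAV_1})$ and $\Omega(\sqrt{HV_1})$.

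Our lower bound hides one good action, following Auer et al. [2]. Earlier lower bounds have used noise correlated across items [6] and noise on several time scales [7]. Loss shifts that leave comparisons between actions unchanged serve as an analytic tool in [11]. Our action set borrows from hashing. Siegel [13] obtained high independence by summing table entries along an expander, and recursive versions appear in [14, 5]. Refreshing larger tables less often resembles the hierarchical oblivious RAM of Goldreich and Ostrovsky [9].

Our algorithm uses the entropy and log-barrier regularizer of Bubeck et al. [3]. It takes two ideas from [4]: treating frequent and rare items differently, and biasing play according to recent observations so as to cancel the stability term (see also [17]). The deletion argument in Lemma 4 adapts the outlier removal of Dunagan and Vempala [8].

## 4 Lower bound

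Fix $L\ge2$ and a power of two $\beta\ge16$. Define

$$m_L=\frac{5^L-1}{4},\qquad n_k=\beta^{L+1-k}\ \ (0\le k\le L),\qquad K=n_0,\qquad \tau_k=\max\left\{1,\frac{n_k}{512\beta}\right\}\ \ (k\in[L]).$$

Each $\tau_k$ is a power of two, $\tau_{k+1}$ divides $\tau_k$, and $\tau_L=1$. Proofs of all statements are in the Appendix.

### 4.1 Preliminary: interpolation on expanders

**Lemma 1.** *For each $k\in[L]$ there are maps $h_{k1},\dots,h_{k5}:[n_{k-1}]\to[n_k]$ with the following property. Let $S\subseteq[n_{k-1}]$ satisfy $1\le|S|\le\tau_k$, and put $\partial S=\{(c,h_{kc}(i)):c\in[5],\,i\in S\}$. Then there is a linear map $J_S:\mathbb R^S\to\mathbb R^{\partial S}$ such that, for all $z\in\mathbb R^S$,*

$$\|J_Sz\|_\infty\le\|z\|_\infty,\qquad \sum_{c=1}^5(J_Sz)(c,h_{kc}(i))=z_i\quad(i\in S).$$

The norm bound of exactly one lets us compose these maps across levels without loss.

### 4.2 Proposed construction

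**Action set.** A *cell of depth $k$*, for $0\le k\le L$, is a pair $(w,i)$, where $w\in[5]^k$ is a word and $i\in[n_k]$. Cells of depth zero are *roots*. A cell $(w,i)$ of depth $k-1<L$ has five *children* $(wc,h_{kc}(i))$, $c\in[5]$.

The items are the cells of depth less than $L$. Their number is $\sum_{k<L}5^kn_k\le2K$. For $j\in[K]$, the action $a^{(j)}$ consists of the root $(\emptyset,j)$ and its descendants of depth less than $L$. It contains exactly one cell for each word of length less than $L$, so its size is $m_L$.

**Losses.** Fix $T_0\le T$ and $\theta\in[-1,1]^K$. For $k\in[L]$, cut $[T_0]$ into consecutive *$k$-epochs* of length $\tau_k$, the last possibly shorter. To each pair $x$ consisting of a depth-$k$ cell and a $k$-epoch, assign an independent variable $\xi_x$ with density

$$f(y)=\frac2\pi\cos^2y\quad(|y|<\pi/2),\qquad f(y)=0\quad\text{otherwise}.$$

For $t\le T_0$ and a non-root cell $u$, let $g_t(u)$ be the variable of $u$ for the epoch containing $t$. For roots, put $g_t(\emptyset,j)=\theta_j$. For $t>T_0$, put $g_t(u)=0$ at depth $L$ and $g_t(u)=g_{T_0}(u)$ at all other depths. The loss of item $u$ is

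$$\ell_t(u)=\frac12+\frac1{20}\left(\sum_{u'\text{ child of }u}g_t(u')-g_t(u)\right). \tag{2}$$

It lies in $[0,1]$ because $3\pi<10$. Summing (2) over an action telescopes:

$$\ell_t^\top a^{(j)}=\frac{m_L}2-\frac{\theta_j}{20}+\frac1{20}\sum_{\substack{u\text{ a depth-}L\\ \text{descendant of }(\emptyset,j)}}g_t(u). \tag{3}$$

**Path-length.** The values at depth $k$ change at most $T_0/\tau_k$ times. Each change affects at most $5^{k-1}n_{k-1}+5^kn_k\le2\cdot5^{k-1}n_{k-1}$ items. Since $n_{k-1}/\tau_k\le512\beta^2$, every realization satisfies

$$V_1\le1024\,m_L\beta^2T_0. \tag{4}$$

For fixed $L$, only $O(K^{2/(L+1)})$ items change per round on average. We show next that finding a good action is nevertheless about as hard as in a noisy $K$-armed bandit.

### 4.3 Regret analysis

Given an action sequence $\mathbf a=(a_1,\dots,a_{T_0})$, call a noise index $x=(u,E)$ *touched* if $u$ descends from the root of $a_t$ for some $t\in E$. At most $5m_LT_0$ indices are touched. Any signal $\theta$ can be concealed by a small shift of these variables.

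**Lemma 2.** *For every $\mathbf a$ there is a matrix $M_{\mathbf a}$, with one row per noise index and $K$ columns, such that:*

1. *every row has $\ell_1$ norm at most one, and the rows of untouched indices vanish;*
2. *for all $\theta$ and $\xi$, the inputs $(\theta,\xi+M_{\mathbf a}\theta)$ and $(0,\xi)$ give the same value of (2) for all $t\le T_0$ and $u\in a_t$.*

Write $\mathbf E_j$ for expectation under $\theta=\Delta e_j$, and $\mathbf E_0$ for expectation under $\theta=0$. Let $Y_j$ count the rounds $t\le T_0$ with $a_t\ne a^{(j)}$.

**Lemma 3.** *For every deterministic algorithm and every $\Delta\in(0,1]$,*

$$\frac1K\sum_{j=1}^K\mathbf E_j[Y_j]\ge T_0\left(1-\frac1K-4\Delta\sqrt{\frac{10m_LT_0}{K}}\right).$$

Together with (3) and (4), this yields the main result.

**Theorem 1.** *Let $L\ge2$ and $d\ge32^{L+1}$. There is a set $\mathcal A\subseteq\{0,1\}^d$ of at most $d$ actions, each of size $(5^L-1)/4$, with the following property. Whenever $d^2\le V\le T$, for every algorithm there is a deterministic loss sequence with $V_1\le V$ and*

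$$R_T\ge10^{-5}\cdot8^{-L}\cdot d^{\frac12-\frac1{L+1}}\sqrt V .$$

**Corollary 1** (Growing action size). *Let $d\to\infty$ and $m=m(d)\to\infty$, with $d^3\le V\le T$ and $\log T=d^{o(1)}$. Then $\mathfrak R(d,m,V,T)=d^{1/2+o(1)}\sqrt V$. If $m\ge5^{\sqrt{\log d}}$, then $\mathfrak R(d,m,V,T)\ge e^{-O(\sqrt{\log d})}\sqrt{dV}$.*

**Remark 2.** Fix $\varepsilon>0$, choose $L>1/\varepsilon$, and let $V=T$ be a large power of $d$. Theorem 1 then rules out every bound of the form $\tilde O\big(C_m(d^{1/2-\varepsilon}\sqrt{V_1}+d^{C_m})\big)$, however fast $C_m$ grows with $m$.

## 5 Upper bound for bounded action size

The construction above uses items at many different frequency scales. An action with $m$ items, however, must miss one of any $m+1$ scales. Our algorithm exploits the resulting gap between frequent and rare items.

The notation of this section is independent of Section 4. Put

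$$N=|\mathcal A|\le(d+1)^m,\qquad \iota=\log(dT),\qquad \rho=d^{-1/(m+1)},\qquad F_t(a)=\ell_t^\top a .$$

We assume $N\ge2$. Let $\mathcal P$ be the set of distributions on $\mathcal A$ that give each action mass at least $1/(NT)$. We write $\delta_a$ for a point mass and $\langle\mu,F\rangle=\sum_a\mu(a)F(a)$.

### 5.1 Preliminary: existing techniques

**Leverage.** For $S\subseteq\mathcal A$ and $H\subseteq[d]$, let $\mathcal F_H$ be the space of functions on $S$ that are affine in the coordinates in $H$. For positive weights $\omega$ on $S$, define

$$\|f\|_\omega^2=\sum_{a\in S}\omega(a)f(a)^2,\qquad \mathrm{lev}_H(a)=\max\{f(a)^2:f\in\mathcal F_H,\ \|f\|_\omega\le1\}.$$

If $\varphi(a)$ lists the values at $a$ of an orthonormal basis of $\mathcal F_H$, then $\mathrm{lev}_H(a)=\|\varphi(a)\|_2^2$.

**Matrix Chernoff bound.** We use the following consequence of [15, Theorem 1.1]. If $X_1,\dots,X_n\in\mathbb R^s$ are i.i.d., $\mathbf E[X_1X_1^\top]=\mathrm{Id}$ and $\|X_1\|_2^2\le R$, then

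$$\Pr\left[\frac n2\,\mathrm{Id}\preceq\sum_{i=1}^nX_iX_i^\top\preceq2n\,\mathrm{Id}\right]\ge1-2s\,e^{-n/(8R)}. \tag{5}$$

### 5.2 Proposed algorithm

Set $\Lambda=4(m+1)\big(1+\log((m+1)NT)\big)$ and $G=1+2(m+1)\log(NT)$.

**Lemma 4.** *For every $p\in\mathcal P$, the set $\mathcal A$ can be partitioned into at most $G$ groups as follows. Each group $S$ has a set $H\subseteq[d]$ such that, with $\omega=p(\cdot\mid S)$ and $k=|H|+1$:*

*(a) $k\le2m\rho d$, and $\omega(\{a:a_i=1\})\le8m^2\rho/k$ for all $i\notin H$;*

*(b) $\mathrm{lev}_H(a)\le\Lambda k$ and $\mathrm{lev}_{[d]}(a)\le\Lambda(d+1)$ for all $a\in S$.*

Fix one such partition for each $p$. For a group, let $\varphi$ be an orthonormal basis of $\mathcal F_H$, and let $\psi$ be one of its orthogonal complement in $\mathcal F_{[d]}$. With $\lceil y\rceil_2$ denoting the least power of two that is at least $y$, put

$$\lambda=8\log(2(d+1)T),\qquad B=\lceil2\lambda\Lambda m\rho d\rceil_2,\qquad D=\lceil2\lambda\Lambda md\rceil_2,\qquad\Gamma=2^{16}m^2D^4 .$$

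The algorithm works in blocks of $B$ rounds. In block $b$ it uses the loss estimates $\hat F_j$ of earlier blocks to compute

$$p_b=\arg\min_{p\in\mathcal P}\left\{\sum_{j<b}\langle p,\hat F_j\rangle+\Psi(p)\right\},\qquad\Psi(p)=\sum_a\left(\frac{p(a)\log p(a)}\eta-\Gamma\log p(a)\right). \tag{6}$$

It then selects a group and one of two modes, and cuts the block into windows of length $n$. Some windows are *probes*. A probe $I$ produces a residual $r_I$, a function $E_I$ on $S$, and a signed measure $u_I$.

**Mode 1** uses $(n,C)=(2,B)$ and estimates the component of the loss in $\mathcal F_H$. Draw $a\sim\omega$ and $a'\sim p_b$ independently, and play them in uniformly random order. Let $r_I$ be the loss incurred by $a$ minus that incurred by $a'$. Set

$$E_I=2r_I\,\varphi(a)^\top\varphi(\cdot),\qquad u_I=r_I(\delta_a-\delta_{a'}).$$

**Mode 2** uses $(n,C)=(\lceil\lambda\Lambda k\rceil_2,D)$ and estimates the orthogonal component. Note that $n$ divides $B$. Play $a_t\sim\omega$ independently for $t\in I$, and record $z_t=\sum_{i\notin H}a_{ti}\ell_{ti}$. Let $r_I=(r_t)_{t\in I}$ be the residuals of the least-squares regression of $z_t$ on $\varphi(a_t)$.

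If $\sum_{s\in I\setminus\{t\}}\varphi(a_s)\varphi(a_s)^\top\succeq\frac n4\mathrm{Id}$, let $f_t\in\mathcal F_H$ be the least-squares fit with round $t$ left out. Otherwise let $f_t=0$. Set

$$\tilde r_t=z_t-f_t(a_t),\qquad E_I=\sum_{t\in I}\tilde r_t\,\psi(a_t)^\top\psi(\cdot),\qquad u_I=\sum_{t\in I}r_t\delta_{a_t}.$$

**Corrections.** After a probe, play is shifted against its residuals. Let $\kappa=\min\{\eta/p_b(S),1/\Gamma\}$. If a probe $I$ ends in round $t-1$, use the values $\kappa,C$ of its block to define

$$\mu_t=-2^{12}\kappa C\,u_I,\qquad\bar\mu_t=\frac1{8B}\sum_{s\in I}\delta_{a_s}.$$

Otherwise put $\mu_t=\bar\mu_t=0$. Let $b$ and $b'$ be the blocks containing $t$ and $t-1$, and define

$$\nu_t=\mu_t+\bar\mu_t-\mathbf E[\bar\mu_t\mid p_{b'}],\qquad q_t=p_b+\nu_t-\nu_t(\mathcal A)\,p_{b'}, \tag{7}$$

with $q_1=p_1$. Given $p_{b'}$, the law of $\bar\mu_t$ does not involve the losses, so the player can compute (7). The terms involving $\bar\mu_t$ have mean zero and serve to keep $q_t$ nonnegative.

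**Algorithm 1** (input: $\mathcal A$, $T$, $\eta>0$). For each block $b=1,2,\dots$:

1. Compute $p_b$ by (6), and take its partition from Lemma 4.
2. Draw a group $S$ with probability $p_b(S)$, and independently a uniformly random mode.
3. Make each window a probe independently with probability $1/2$.
4. In probes, play as the mode prescribes. In every other round $t$, play $a_t\sim q_t$.
5. Set $\hat F_b=\frac4{p_b(S)}\sum_{\text{probes }I}E_I$ on $S$, and $\hat F_b=0$ outside $S$.

### 5.3 Regret analysis

For the analysis, complete the last block and append one further round, using copies of $\ell_T$. This preserves $V_1$ and changes the regret by $O(mB)$. Let $\|\cdot\|_b$ be the norm defined by $\nabla^2\Psi(p_b)$, and let $\|\cdot\|_{b,*}$ be its dual. Let $\mathbf E_b$ denote expectation given everything before block $b$.

**Lemma 5.** *Each $q_t$ is a probability distribution, and $\|\hat F_b\|_{b,*}\le1/20$. Moreover, for every $p^*\in\mathcal P$,*

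$$\sum_b\langle p_b-p^*,\hat F_b\rangle\le\frac{\log N}\eta+\Gamma N\log T+8\sum_b\|\hat F_b\|_{b,*}^2 .$$

**Lemma 6.** *For every $a\in\mathcal A$,*

$$\mathbf E_b[\hat F_b(a)]=\sum_{t\text{ in block }b}\big(F_t(a)-\langle p_b,F_t\rangle\big).$$

*For every round $t$ in block $b$, we have $\mathbf E[F_t(a_t)]=\mathbf E\big[\langle p_b,F_t\rangle+\frac12\langle\mu_t,F_t\rangle\big]$.*

The next lemma shows that the corrections pay for the stability term, up to the movement of the losses. Let $t_I$ denote the round following window $I$, and put $\Xi=\max\{4mB,\,16\lambda\Lambda m^3\rho D\}$.

**Lemma 7.** *For every block $b$,*

$$\mathbf E_b\left[8\|\hat F_b\|_{b,*}^2+\frac12\sum_{\text{probes }I}\langle\mu_{t_I},F_{t_I}\rangle\right]\le2^{10}\eta G\Xi\sum_{t\text{ in block }b}\|\ell_{t+1}-\ell_t\|_1+\frac BT .$$

**Theorem 2.** *Let $V>0$ and $\eta=\sqrt{\log N/(G\Xi V)}$. On every loss sequence fixed in advance with $V_1\le V$, Algorithm 1 satisfies*

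$$R_T=O\left(m^6\iota^3\,d^{\frac12-\frac1{2m+2}}\sqrt V+m^{14}\iota^9d^4|\mathcal A|\right).$$

**Corollary 2** (Fixed action size). *Fix $m\ge6$. For all sufficiently large $d$ and all $d^{2m+8}\le V\le T$,*

$$\Omega_m\left(d^{\frac12-\frac1{\log_5(4m+1)}}\sqrt V\right)\le\mathfrak R(d,m,V,T)\le O_m\left(d^{\frac12-\frac1{2m+2}}\sqrt V\log^9T\right).$$

## A Appendix

### A.1 Proof of Lemma 1

We first find maps with $|\partial S|\ge3|S|$ whenever $|S|\le\tau_k$. If $\tau_k=1$, any maps work. Otherwise, choose all values independently and uniformly.

For a set of size $s\le\tau_k$, reveal its $5s$ pairs $(c,h_{kc}(i))$ in turn. Each repeats an earlier pair with conditional probability at most $s/n_k$, and failure requires at least $2s$ repetitions. The probability that some set fails is therefore at most

$$\sum_{s=1}^{\tau_k}\left(\frac{e\beta n_k}s\right)^s2^{5s}\left(\frac s{n_k}\right)^{2s}=\sum_{s=1}^{\tau_k}\left(\frac{32e\beta s}{n_k}\right)^s\le\sum_{s\ge1}\left(\frac e{16}\right)^s<1 .$$

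Fix successful maps and a set $S$. By Hall's theorem, we can assign to each $i\in S$ three elements of $\partial\{i\}$, with no element assigned twice. For $y\in\mathbb R^S$, let $Py\in\mathbb R^{\partial S}$ equal $y_i$ on the elements assigned to $i$, and zero on unassigned elements. Then

$$\sum_c(Py)(c,h_{kc}(i))=3y_i+(Qy)_i,$$

where $Q$ is linear and $\|Qy\|_\infty\le2\|y\|_\infty$. Hence $\|(3\,\mathrm{Id}+Q)y\|_\infty\ge\|y\|_\infty$, and $J_S=P(3\,\mathrm{Id}+Q)^{-1}$ has both required properties. $\square$

### A.2 Proof of Lemma 2

We define a shift $v_t(u)$ of $g_t(u)$ by induction on depth, keeping it constant on each epoch of that depth. Start with $v_t(\emptyset,j)=\theta_j$.

Take a word $w$ of length $k-1$ and a $k$-epoch $E$. Let $S$ be the set of $i$ such that $(w,i)\in a_t$ for some $t\in E$. Each action contains one cell with word $w$, so $|S|\le\tau_k$. Because the epochs are nested, $z=(v_t(w,i))_{i\in S}$ is the same for all $t\in E$. For $t\in E$, set

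$$v_t(wc,i')=(J_Sz)(c,i')\ \text{ if }(c,i')\in\partial S,\qquad v_t(wc,i')=0\ \text{ otherwise}.$$

The resulting shift is linear in $\theta$, and we denote it by $M_{\mathbf a}\theta$. It vanishes on untouched indices. Lemma 1 gives $\|M_{\mathbf a}\theta\|_\infty\le\|\theta\|_\infty$ for all $\theta$, which proves the first claim. For $u\in a_t$, the shifts of the children of $u$ sum to $v_t(u)$. Thus (2) is unchanged, which proves the second. $\square$

### A.3 Proof of Lemma 3

Let $\mathbf a(\xi)$ be the action sequence played under $(0,\xi)$. Define

$$v^j=\Delta M_{\mathbf a(\xi)}e_j,\qquad Z_j^\pm=\prod_x\frac{f(\xi_x\pm v^j_x)}{f(\xi_x)},\qquad W_j=\sum_x\frac{(v_x^j)^2}{\cos^2\xi_x}.$$

**Change of measure.** Fix $\mathbf a$. On the set $\{\xi:\mathbf a(\xi)=\mathbf a\}$, the vector $v^j$ is constant. If $\xi$ is in this set and $Z_j^\pm>0$, then Lemma 2 and induction on $t$ show that the algorithm also plays $\mathbf a$ under $(\pm\Delta e_j,\xi\pm v^j)$. By translation invariance of Lebesgue measure,

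$$\Pr_{\theta=\pm\Delta e_j}[\mathbf a\text{ is played}]\ge\mathbf E_0\big[\mathbf 1\{\mathbf a(\xi)=\mathbf a\}Z_j^\pm\big].$$

Summing over $\mathbf a$ gives $\mathbf E_0[Z_j^\pm]\le1$. Summing with weights $Y_j$ gives

$$\mathbf E_j[Y_j]\ge\mathbf E_0[Y_jZ_j^+]\ge\mathbf E_0[Y_j]-T_0\,\mathbf E_0[(1-Z_j^+)_+]. \tag{8}$$

**Bounding the density ratio.** The shift depends on $\xi$. We handle this by pairing the two signs, which cancels the first-order terms pointwise.

If $W_j<1$, then $|v_x^j|<\cos\xi_x\le\pi/2-|\xi_x|$ for every $x$, so both shifted points lie in the support. The identity $\cos(y+v)\cos(y-v)=\cos^2y-\sin^2v$ then gives

$$\sqrt{Z_j^+Z_j^-}=\prod_x\left(1-\frac{\sin^2v_x^j}{\cos^2\xi_x}\right)\ge1-W_j .$$

By the AM–GM inequality, $\sqrt{Z_j^+}+\sqrt{Z_j^-}\ge2(1-W_j)$. This last inequality is trivial when $W_j\ge1$. Since $\mathbf E_0\sqrt{Z_j^-}\le1$, we obtain $\mathbf E_0\sqrt{Z_j^+}\ge1-2\mathbf E_0[W_j]$, and hence

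$$\mathbf E_0\left[\left(1-\sqrt{Z_j^+}\right)^2\right]\le4\,\mathbf E_0[W_j].$$

As $(1-z)_+\le2|1-\sqrt z|$ for $z\ge0$, it follows that

$$\mathbf E_0[(1-Z_j^+)_+]\le4\sqrt{\mathbf E_0[W_j]}. \tag{9}$$

**Averaging.** Lemma 2 implies $\sum_j(v_x^j)^2\le\Delta^2\,\mathbf 1\{x\text{ is touched}\}$. The variable $\xi_x$ enters the feedback only after an action touching $x$ has been chosen. The event that $x$ is touched is therefore determined by the other variables, and is independent of $\xi_x$. Since $\mathbf E[\cos^{-2}\xi_x]=2$,

$$\sum_j\mathbf E_0[W_j]\le2\Delta^2\cdot5m_LT_0 .$$

Now average (8) over $j$, using (9), Jensen's inequality and $\sum_jY_j=(K-1)T_0$. $\square$

### A.4 Proofs of Theorem 1 and Corollary 1

Let $\beta$ be the largest power of two with $2\beta^{L+1}\le d$. Then $16\le\beta\le d^{1/(L+1)}$ and $K>d/2^{L+2}$. The construction uses at most $2K\le d$ items, and we give the unused coordinates loss zero. Set

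$$T_0=\left\lfloor\frac V{1024m_L\beta^2}\right\rfloor,\qquad\Delta=\min\left\{1,\frac1{52}\sqrt{\frac K{m_LT_0}}\right\}.$$

We have $V\ge d^2\ge4\cdot256^L\beta^2\ge1024m_L\beta^2$. Hence $1\le T_0\le T$ and $T_0\ge V/(2048m_L\beta^2)$. By (4), every realization has $V_1\le V$.

For $t\le T_0$, the depth-$L$ variables of round $t$ have mean zero and are independent of $a_t$. For $t>T_0$ they vanish. By (3), the expected regret against $a^{(j)}$ under $\theta=\Delta e_j$ is therefore at least $\Delta\mathbf E_j[Y_j]/20$. For a deterministic algorithm, Lemma 3 shows that its average over $j$ is at least

$$\frac{\Delta T_0}{40}\ge10^{-5}\min\left\{\frac V{m_L\beta^2},\frac{\sqrt{KV}}{m_L\beta}\right\}=10^{-5}\frac{\sqrt{KV}}{m_L\beta}\ge10^{-5}\,8^{-L}d^{\frac12-\frac1{L+1}}\sqrt V .$$

The equality uses $V\ge d^2\ge K\beta^2$, and the last step uses $5\sqrt2<8$.

For a randomized algorithm, average also over its random seed. Some fixed pair $(j,\xi)$ then attains the bound, and this pair defines a deterministic loss sequence. This proves Theorem 1.

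For Corollary 1, take $L=\min\{\lfloor\log_5(4m+1)\rfloor,\lfloor\sqrt{\log d}\rfloor\}$ in Theorem 1. The upper bound is (1), which is Corollary 1 of [10]. $\square$

### A.5 Proof of Lemma 4

Let $U$ be the set of actions not yet assigned to a group, and let $\sigma=p(\cdot\mid U)$. It suffices to find a group $S\subseteq U$ with $\sigma(S)\ge1/(2m+2)$. Every nonempty set has $p$-mass at least $1/(NT)$, so at most $G$ such steps exhaust $\mathcal A$.

**Finding a gap.** Put $x_i=\sigma(\{a:a_i=1\})$. For $j=0,\dots,m$, let band $j$ consist of the items with $x_i\in(\rho^{j+1},\rho^j]$. Every action misses some band. Hence, for some $j$, the set $S_0\subseteq U$ of actions missing band $j$ has $\sigma(S_0)\ge1/(m+1)$. Let $H=\{i:x_i>\rho^j\}$. Since $\sum_ix_i\le m$,

$$k\le2m\rho^{-j}\le2m\rho d .$$

**Removing large leverages.** Starting from $S_0$, delete one at a time any action that violates (b). Here leverages are computed on the current set with the unnormalized weights $\sigma$. We claim that each of the two inequalities in (b) causes deletions of total mass at most $1/(4m+4)$. We treat the first, as the second is the same argument with $H=[d]$.

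Let $y_a=(1,(a_i)_{i\in H})\in\{0,1\}^k$, and let $\Sigma=\sum_a\sigma(a)y_ay_a^\top$, summed over the current set. Then $\mathrm{lev}_H(a)=y_a^\top\Sigma^+y_a$.

If deleting $a$ lowers the rank of $\Sigma$, then $\sigma(a)\,\mathrm{lev}_H(a)=1$. There are at most $k$ such deletions. Those caused by the first inequality thus have total mass at most $1/\Lambda$.

To handle the other deletions, let $\Sigma'$ be $\Sigma$ plus the terms of all earlier rank-lowering deletions, whatever their cause. The restored vectors are linearly independent modulo the range of $\Sigma$. Thus $\Sigma'$ gives the same leverages to the remaining actions, and its range stays fixed throughout, with some dimension $s\le k$.

Consider the product of the nonzero eigenvalues of $\Sigma'$. It is at most $(m+1)^s$, because the trace is at most $m+1$. It is at least $(NT)^{-s}$, by the Cauchy–Binet formula and the integrality of the $y_a$. It never increases. A rank-preserving deletion caused by the first inequality multiplies it by

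$$1-\sigma(a)\,\mathrm{lev}_H(a)\le e^{-\Lambda k\sigma(a)}.$$

These deletions therefore have total mass at most $\log((m+1)NT)/\Lambda$. The claim follows from the definition of $\Lambda$.

The surviving set $S$ has $\sigma(S)\ge1/(2m+2)$. Normalizing the weights can only decrease leverages, so (b) holds. An item outside $H$ either does not occur in $S$ or has $x_i\le\rho^{j+1}$. Its frequency under $\omega$ is at most $(2m+2)\rho^{j+1}\le8m^2\rho/k$, which gives (a). $\square$

### A.6 Proof of Lemma 5

**Size of the estimates.** The Hessian $\nabla^2\Psi(p_b)$ is diagonal. For $a\in S$, the reciprocal of its entry is at most

$$\min\{\eta p_b(a),\,p_b(a)^2/\Gamma\}\le\kappa\,p_b(S)^2\omega(a).$$

Hence

$$\|\hat F_b\|_{b,*}^2\le16\kappa\Big\|\sum_IE_I\Big\|_\omega^2. \tag{10}$$

Lemma 4 gives $\|\varphi(a)\|_2^2\le D$ and $\|\psi(a)\|_2^2\le D$. In mode 1, $|r_I|\le m$. In mode 2, the fitted values are a projection of the responses, so

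$$\|f_t\|_\omega^2\le\frac4n\sum_{s\in I\setminus\{t\}}z_s^2\le4m^2,\qquad|\tilde r_t|\le3m\sqrt D .$$

In either mode, $\|\sum_IE_I\|_\omega\le3mD^2$. With $\kappa\le1/\Gamma$, inequality (10) gives $\|\hat F_b\|_{b,*}\le12/256<1/20$.

**Stability.** Suppose $p\in\mathcal P$ and $\|p-p_b\|_b\le1/2$. Since $\Gamma\ge1$, we have $p_b/2\le p\le3p_b/2$, and so $\nabla^2\Psi(p)\succeq\nabla^2\Psi(p_b)/4$. By the optimality of $p_b$, the objective defining $p_{b+1}$, evaluated at $p$, exceeds its value at $p_b$ by at least

$$\tfrac18\|p-p_b\|_b^2-\|\hat F_b\|_{b,*}\|p-p_b\|_b .$$

This is positive when $\|p-p_b\|_b=1/2$. By convexity, $p_{b+1}$ lies inside that ball. Consequently $p_{b+1}\ge p_b/2$ and $\|p_{b+1}-p_b\|_b\le8\|\hat F_b\|_{b,*}$.

The standard be-the-leader inequality gives

$$\sum_b\langle p_b-p^*,\hat F_b\rangle\le\Psi(p^*)-\Psi(p_1)+\sum_b\langle p_b-p_{b+1},\hat F_b\rangle .$$

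As $p_1$ is uniform, $\Psi(p^*)-\Psi(p_1)\le\eta^{-1}\log N+\Gamma N\log T$. The stated bound follows.

**Feasibility.** Each $u_I$ has total mass zero. In mode 2 this holds because $\mathcal F_H$ contains the constants. Also $\|u_I\|_1\le mn$, so $\|\mu_t\|_1\le2^{12}DmB/\Gamma\le1/(8B)$. Since $\mu_t$ is supported on the actions played in $I$, we get $\mu_t+\bar\mu_t\ge0$. Moreover, $\nu_t(\mathcal A)\le\bar\mu_t(\mathcal A)\le1/8$.

Averaged over the choice of group, the action in a probe round of block $b'$ has law $p_{b'}$. Hence $\mathbf E[\bar\mu_t\mid p_{b'}]\le p_{b'}/8$. It follows that $q_t\ge p_b-p_{b'}/4\ge0$. Its total mass is one by (7). $\square$

### A.7 Proof of Lemma 6

Fix the group $S$. Let $\Pi$ be the orthogonal projection onto $\mathcal F_H$ with respect to $\omega$, and restrict each $F_t$ to $S$. For a probe in mode 1, averaging over the order and the two draws gives

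$$\mathbf E[E_I]=\sum_{t\in I}\big(\Pi F_t-\langle p_b,F_t\rangle\big).$$

In mode 2, $f_t$ is independent of $a_t$. Both $f_t$ and the function $a\mapsto\sum_{i\in H}a_i\ell_{ti}$ lie in $\mathcal F_H$, so they are orthogonal to $\psi$. Hence $\mathbf E[\tilde r_t\psi(a_t)]=\mathbf E[F_t(a_t)\psi(a_t)]$, and

$$\mathbf E[E_I]=\sum_{t\in I}(F_t-\Pi F_t).$$

The factor $4/p_b(S)$ cancels the probabilities of choosing the group, the mode and the probe. Adding the two modes proves the first claim.

For the second, let $c_t$ indicate that round $t$ is not in a probe. The probe rounds contribute $\frac12\mathbf E\langle p_b,F_t\rangle$ to $\mathbf E[F_t(a_t)]$. The term $p_b$ of $q_t$ contributes the same amount. What remains is

$$\mathbf E\big[c_t\,\langle\nu_t,\,F_t-\langle p_{b'},F_t\rangle\rangle\big].$$

Condition on $p_{b'}$ and on the group and mode of block $b'$. If $t$ starts a window, then $c_t$ is a fresh fair coin. Otherwise $\mu_t=\bar\mu_t=0$, and $c_t$ is again a fair coin. Thus $c_t$ is independent of $(p_{b'},\mu_t,\bar\mu_t)$. Since $F_t$ is fixed in advance, the centered term $\bar\mu_t-\mathbf E[\bar\mu_t\mid p_{b'}]$ contributes zero. As $\mu_t(\mathcal A)=0$, the remainder equals $\frac12\mathbf E\langle\mu_t,F_t\rangle$. $\square$

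### A.8 Proof of Lemma 7

Condition on the past, the group, the mode and the set of probes.

**Stability term.** Define a good event as follows.

- In mode 1, the sum of $\varphi(a)\varphi(a)^\top$ over the block's draws from $\omega$ is at most $2B\,\mathrm{Id}$.
- In mode 2, the corresponding sum of $\psi(a)\psi(a)^\top$ is at most $2D\,\mathrm{Id}$, and every probe has $A_I:=\sum_{t\in I}\varphi(a_t)\varphi(a_t)^\top\succeq\frac n2\mathrm{Id}$.

Apply (5) with the bounds of Lemma 4(b). For the upper bounds, add independent draws until there are exactly $B$ or $D$ of them. By the choice of $\lambda$, each condition fails with probability at most $1/T$. The good event thus fails with probability at most $(1+B/n)/T\le B/T$.

On the good event in mode 2, the bound $\|\varphi(a_t)\|_2^2\le\Lambda k\le n/4$ shows that every $f_t$ is the leave-one-out fit. The Sherman–Morrison formula gives

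$$\tilde r_t=\frac{r_t}{1-\varphi(a_t)^\top A_I^{-1}\varphi(a_t)},\qquad\text{so}\qquad|\tilde r_t|\le2|r_t| .$$

In either mode, the good event therefore implies $\|\sum_IE_I\|_\omega^2\le8C\sum_I\|r_I\|_2^2$. We use (10) on this event, and $8\|\hat F_b\|_{b,*}^2\le1$ outside it, to obtain

$$\mathbf E\big[8\|\hat F_b\|_{b,*}^2\big]\le2^{10}\kappa C\,\mathbf E\sum_I\|r_I\|_2^2+\frac BT. \tag{11}$$

**Gain from the corrections.** Define the drift $e_I$ by

$$e_I=F_{t_I}(a)-F_{t_I}(a')-r_I\quad\text{(mode 1)},\qquad e_I=\Big(\sum_{i\notin H}a_{ti}(\ell_{t_I,i}-\ell_{ti})\Big)_{t\in I}\quad\text{(mode 2)}.$$

In both modes, $\langle u_I,F_{t_I}\rangle=\|r_I\|_2^2+r_I^\top e_I$. In mode 2 this holds because $u_I$ annihilates $\mathcal F_H$ and $\sum_tr_tz_t=\|r_I\|_2^2$. In particular, the movement of the frequent items does not appear. It follows that

$$\tfrac12\langle\mu_{t_I},F_{t_I}\rangle\le2^{10}\kappa C\left(\|e_I\|_2^2-\|r_I\|_2^2\right). \tag{12}$$

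**Size of the drift.** Put $V_I=\sum_{t\in I}\|\ell_{t+1}-\ell_t\|_1$. Losses lie in $[0,1]$, so $\|\ell_{t_I}-\ell_t\|_2^2\le V_I$ for $t\in I$. In mode 1, the Cauchy–Schwarz inequality gives $e_I^2\le4mV_I$. In mode 2, combining it with Lemma 4(a) and $n\le2\lambda\Lambda k$ gives

$$\mathbf E\|e_I\|_2^2\le n\cdot m\cdot\frac{8m^2\rho}k\,V_I\le16\lambda\Lambda m^3\rho\,V_I .$$

Thus $C\,\mathbf E\|e_I\|_2^2\le\Xi V_I$ in both modes.

Add (11) to the expectation of (12), summed over the probes. The residual terms cancel. Finally, average over the conditioning, using $\mathbf E_b[\kappa]\le\sum_Sp_b(S)\cdot\eta/p_b(S)\le\eta G$. $\square$

### A.9 Proofs of Theorem 2 and Corollary 2

Fix $a^*\in\mathcal A$ and put $p^*=(1-1/T)\delta_{a^*}+p_1/T\in\mathcal P$. Since $p_b-p^*$ has total mass zero, Lemma 6 gives

$$R_T(a^*)\le\mathbf E\left[\sum_b\langle p_b-p^*,\hat F_b\rangle+\frac12\sum_{\text{probes }I}\langle\mu_{t_I},F_{t_I}\rangle\right]+O(mB).$$

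The last term covers the padding, the replacement of $a^*$ by $p^*$, and the correction of the final window, which is never played. Lemmas 5 and 7 now yield

$$R_T\le\frac{\log N}\eta+2^{10}\eta G\Xi V+\Gamma N\log T+O(mB).$$

The parameters satisfy

$$\log N=O(m\iota),\qquad\Lambda,G=O(m^2\iota),\qquad B=O(m^3\iota^2\rho d),\qquad D=O(m^3\iota^2d).$$

Hence $\Xi=O(m^8\iota^4\rho d)$ and $\Gamma=O(m^{14}\iota^8d^4)$. Substituting the chosen $\eta$ and $\rho d=d^{1-1/(m+1)}$ proves Theorem 2.

For the lower bound in Corollary 2, apply Theorem 1 with $L=\lfloor\log_5(4m+1)\rfloor$. For the upper bound, apply Theorem 2 and note that $d^4|\mathcal A|=O_m(d^{m+4})=O_m(\sqrt V)$. $\square$
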